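# The Limits of Frequency-Based Hyperparameter Selection in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

LookAhead (LA) stabilizes gradient descent in games by periodic averaging, and Modal LookAhead (MoLA) tunes its hyperparameters from the spectrum of a Jacobian. We determine how much any tuning can achieve. We allow a new horizon, averaging weight and step size $O(1/L)$ in every cycle, chosen with full knowledge of the game. On monotone $L$-Lipschitz games, the best worst-case residual after $N$ gradient evaluations is $\Theta(1/\sqrt{N\log N})$. The lower bound holds for all choices at once on a single smooth convex–concave game. It is attained by random horizons that use no spectral information, whereas fixed hyperparameters cannot beat $1/\sqrt N$. On affine games, tuning reaches $1/N$. We also determine the entire transition between these rates: if the Jacobian varies by at most $\delta L$, the optimal residual is $\Theta\big(1/\sqrt{N\min\{N,\log(2N/\delta)\}}\big)$.

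## 1 Introduction

Many learning problems ask for an equilibrium of a game, that is, a zero of an operator $F$. The Jacobian of $F$ typically has complex eigenvalues, and gradient descent (GD) can then spiral away from the solution. *LookAhead* (Zhang et al., 2019; Chavdarova et al., 2021) counters this by running $k$ steps of GD with step size $\gamma$ and keeping a fraction $\alpha$ of the displacement.

Sanyal, Sidahmed, Burkholz and Chavdarova (2026) treat one such cycle as a filter on the eigenvalues, or *modes*, of the Jacobian. Their method, MoLA, linearizes the game at the initial point and selects $(k,\alpha)$ from its modes. They report a constant-factor improvement and propose repeating the selection during training. This raises two questions:

> *(1) How fast can LA become if its hyperparameters are reselected optimally in every cycle?*
>
> *(2) How close to linear must a game be for its modes to predict that speed?*

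Both answers depend on the number $\beta=k\gamma^2L^2$. Per gradient evaluation, a cycle damps slow modes at a rate proportional to $\alpha(1-\alpha)\beta$, while its inner loop amplifies fast modes by about $e^{\beta/2}$. In an affine game the modes do not interact, so other cycles can undo the amplification and $\beta$ can be of order $N$. We show that a very weak nonlinearity can make the damage permanent, which limits the speedup to a logarithm.

**Contributions.** Let $R$ bound the initial distance to equilibrium, let the Jacobian vary by at most $\delta L$, and put $\Lambda=\min\{N,\log(2N/\delta)\}$. The full class of $C^1$ monotone Lipschitz problems has $\delta=2$ and $\Lambda=\log N$.

1. We construct a smooth convex–concave game on which every point that LA can reach with $N$ gradients has residual $\Omega(LR/\sqrt{N\Lambda})$ (Theorem 1). The game is fixed before the hyperparameters, so the bound covers adaptive, randomized and fully informed selection rules.
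2. We match this bound for every $\delta$ with schedules that vary only $k$:
   - (a) random horizons attain $O(LR/\sqrt{N\log N})$ on all monotone Lipschitz problems (Theorem 2);
   - (b) dyadic horizons attain $O(LR/\sqrt{N\Lambda})$ on nearly affine problems (Theorem 3).

| Problem class | One triple $(k,\alpha,\gamma)$ | A new triple in each cycle |
|---|---|---|
| Affine monotone | $\Omega(1/\sqrt N)$ | $\Theta(1/N)$ |
| Jacobian variation $\le\delta L$ | $\Omega(1/\sqrt N)$ | $\Theta(1/\sqrt{N\Lambda})$ |
| Monotone Lipschitz | $\Omega(1/\sqrt N)$ | $\Theta(1/\sqrt{N\log N})$ |

**Additional insights.**

- Bilinear games are far from the worst case for schedules. A guarantee of order $N^{-1/2-\varepsilon}$ requires $\delta\le\exp(-\Omega(N^{2\varepsilon}))$.
- Knowing the spectrum, or the whole game, improves the optimal worst-case rate by at most a constant.
- Beating $1/\sqrt N$ requires cycles that violate the modal stability condition (Proposition 1).

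**Related works.** Ha and Kim (2022) analyzed LA locally and on bilinear games. Pethick et al. (2023) viewed it as a Krasnosel'skiĭ–Mann iteration and proved global convergence results, including one for GD with $k=2$. For a single cycle, Sanyal et al. (2026, Lemma 1) reduce the monotone class to bilinear games. Their argument uses one averaged Jacobian for all inner steps, which is justified when $F$ is affine. We do not use this reduction, and our results show that it has no analogue for schedules.

Golowich et al. (2020) proved a residual lower bound $\Omega(LR/\sqrt{kN})$ for stationary methods with $k$ gradients per iteration. Constant-step extragradient attains $O(LR/\sqrt N)$ (Gorbunov et al., 2022), and anchoring attains the optimal first-order rate $\Theta(LR/N)$ (Yoon and Ryu, 2021). To our knowledge, this general $\Omega(LR/N)$ bound was the only one available for LA with varying hyperparameters. On bilinear games, step-size schedules are known to accelerate descent–ascent (Shugart and Altschuler, 2025) and extragradient (Wu et al., 2026).

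The nearest lower bound in spirit is that of Ma and Chen (2026), who show that GD schedules in convex minimization cannot match their rate on quadratics. They allow unbounded steps, but their instance depends on the schedule. Agarwal et al. (2021) studied the sensitivity of spectrally designed schedules to perturbations.

We borrow three classical ideas. Activating coordinates one at a time follows Nesterov's (2004) lower bounds. Realizing a monotone operator on the diagonal of a zero-sum game follows Krauss (1985). Inequality (7) is a discrete form of a comparison between resolvents and flows due to Brézis (1975).

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, logarithms are natural, and $JF$ is the Jacobian of $F$. We regard $\mathbb C^n$ as a real space with inner product $\langle a,b\rangle=\Re\sum_j\bar a_jb_j$. Throughout, the integer $N$ exceeds a sufficiently large absolute constant.

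**Definition 2.1 (Problem class).** For $\delta\in[0,2]$, the class $\mathcal F_\delta(L,R)$ consists of the pairs $(F,z_0)$, in any finite dimension $d$, such that:

- $F:\mathbb R^d\to\mathbb R^d$ is $C^1$, $L$-Lipschitz and monotone, meaning $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$;
- $F$ has a zero $z^\star$ with $\|z_0-z^\star\|\le R$;
- $\|JF(z)-JF(z_0)\|\le\delta L$ for all $z$.

The matrix $JF(z_0)$ is the one that MoLA inspects. The last condition says that $F$ is affine when $\delta=0$, and it is automatic when $\delta=2$. We set $\Lambda=N$ for $\delta=0$, so that $\log N\le\Lambda\le N$ always.

**Definition 2.2 (Residual and gap).** The *residual* at $z$ is $\|F(z)\|$. A zero-sum game $\min_x\max_yf(x,y)$ has operator $F=(\nabla_xf,-\nabla_yf)$ and *restricted gap*
$$\mathcal G(x,y)=\max_{\|y'-y^\star\|\le R}f(x,y')-\min_{\|x'-x^\star\|\le R}f(x',y).$$

**Optimization methods.** An LA *cycle* with hyperparameters $(k,\alpha,\gamma)$ maps the anchor $z_t$ to $z_{t+1}$ by
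$$z^{(0)}=z_t,\qquad z^{(j+1)}=z^{(j)}-\gamma F(z^{(j)}),\qquad z_{t+1}=(1-\alpha)z_t+\alpha z^{(k)}.\tag{LA}$$
We call $z^{(0)},\dots,z^{(k)}$ its *inner iterates*.

**Definition 2.3 (Schedule).** A *schedule of budget $N$* is a sequence $(k_t,\alpha_t,\gamma_t)_{t<T}$ with integers $k_t\ge1$, $\alpha_t\in[0,1]$, $\gamma_t\in(0,1/L]$ and $\sum_tk_t\le N$. Its output is $z_T$.

Every inner iterate is also the output of a schedule, obtained by shortening the cycle and taking $\alpha=1$.

**Modes.** On a plane where $F(u)=i\omega u$, a cycle multiplies $u$ by $\mu_k(\gamma\omega;\alpha)$, where
$$\mu_k(c;\alpha)=1-\alpha+\alpha(1-ic)^k.$$
A triple is *modally stable* if $|\mu_k(c;\alpha)|\le1$ for all $c\in[0,\gamma L]$. This is the condition $\gamma L\le\Gamma_k^\star(\alpha)$ of Sanyal et al. Taylor's theorem for $c\mapsto\Re(1-ic)^k$ gives
$$\Re\,\mu_k(c;\alpha)\ \ge\ 1-\tfrac12\alpha k(k-1)c^2(1+c^2)^{k/2-1}.\tag{1}$$

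## 3 Lower Bounds: LA for Monotone Games

We begin with hyperparameters that are selected once, as in MoLA, or reselected within the stable region. A bilinear example suffices for these. Complete proofs for this section are in Appendix A.

**Proposition 1.** *There is a bilinear game in $\mathcal F_0(L,R)$ on which $\|F(z_T)\|\ge LR/(8\sqrt N)$ for every schedule of budget $N$ that either repeats one triple or uses only modally stable triples. No upper bound on the step sizes is needed.*

*Proof sketch.* The game has one fast and one slow mode. A cycle that does not expand the fast mode has $\alpha k\gamma^2L^2=O(1)$, and then it barely contracts the slow one.

For general schedules, Theorem 3 shows that no affine example gives a bound above $1/N$. We therefore need a nonlinear game.

### 3.1 The hard game

We take $L=1$ and $R=3$. Replacing $f(z)$ by $L(R/3)^2f(3z/R)$ gives the general case. Set
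$$\lambda=e^{-2\Lambda}\le N^{-2},\qquad \omega=\frac{10^{-3}}{\sqrt{N\Lambda}},\qquad \eta=\begin{cases}\lambda^4&\text{if }\Lambda<N,\\0&\text{if }\Lambda=N.\end{cases}$$
The players choose $x=(u,s,r,v)$ and $y=(u',s',r',v')$ in $\mathbb C\times\mathbb R\times\mathbb R\times\mathbb C^{N+1}$. Both start at $(1,1,0,0)$.

Fix $C^\infty$ functions $\theta,\chi:\mathbb R\to[0,1]$, independent of $N$ and $\delta$. We require $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$, and $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$. Define
$$\xi(s)=\frac{1-s}{\lambda},\qquad b(s)=\big(\theta(\xi(s)-j)\big)_{j=0}^N,\qquad S(u,s,r,v)=\Big(i\omega u,\,0,\,0,\,\frac{iv}{10}\Big).$$
The game is
$$f(x,y)=\langle x,Sy\rangle+\tfrac\lambda2\|x\|^2-\tfrac\lambda2\|y\|^2-\eta\,\Phi(x,y),\tag{HG}$$
where
$$\Phi(x,y)=\chi\Big(\tfrac{\|v\|^2+\|v'\|^2}{2}\Big)\langle v-v',b(s)\rangle+\frac{(r-r')\|v\|^2}{\sqrt{1+\|v\|^2+(r-r')^2}}.$$

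**Lemma 1.** *The game (HG) is $C^\infty$, is $\frac\lambda2$-strongly convex–strongly concave, and belongs to $\mathcal F_\delta(1,3)$. Its equilibrium has $x^\star=y^\star$, $u^\star=0$ and $r^\star\in[0,1]$. All LA iterates satisfy $x=y$, and a GD step acts on them by*
$$\begin{aligned}
u&\leftarrow(1-\gamma\lambda-i\gamma\omega)\,u,\\
s&\leftarrow(1-\gamma\lambda)\,s,\\
v&\leftarrow(1-\gamma\lambda-i\gamma/10)\,v+\gamma\eta\,\chi(\|v\|^2)\,b(s),\\
r&\leftarrow(1-\gamma\lambda)\,r+\gamma\eta\,\|v\|^2/\sqrt{1+\|v\|^2}.
\end{aligned}\tag{2}$$

*Interpretation.* The coordinate $u$ is the slow mode that LA must damp. The value $\xi=\xi(s)$ is a *clock*, which advances by about $\gamma$ per step. When the clock passes $j$, the fast mode $v_j$ receives a small push, unless $v$ is already large. The coordinate $r$ records large values of $v$ and decays too slowly to be reset within the budget.

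A fully informed rule might cancel a push that it has already encountered. It has no control over a fast mode that has never been pushed, because that coordinate is still exactly zero.

**Lemma 2.** *Let $\Lambda<N$, and consider a cycle with step size $\gamma$ in a schedule of budget $N$. Suppose that, for some $H\le N$, its anchor has $\xi\le H$ and $v_j=0$ for all $j\ge H$. Put $\Delta=30000\,\Lambda/\gamma$. If an inner iterate has $\xi\ge H+\Delta-1$, then $\gamma\ge N^{-1/2}$ and this iterate has $\|v\|\ge\lambda^{-8}$.*

*Proof sketch.* The first unused fast mode receives a push of size $\eta$, which GD amplifies by $1+\Omega(\gamma^2)$ per step.

**Lemma 3.** *Every schedule of budget $N$ on (HG) satisfies*
$$r_T\ge\lambda^{-3}/4\qquad\text{or}\qquad\sum_{t<T}\alpha_t(k_t\gamma_t)^2\le250000\,N\Lambda.$$

*Proof sketch.* Let $D_t$ be the amount of clock time ahead of the anchor that earlier cycles have explored. By Lemma 2, a cycle can increase $D_t^2$ by only $O(k_t\Lambda)$. Averaging within the explored range decreases $D_t^2$ by $\Omega(\alpha_tk_t^2\gamma_t^2)$. Averaging with a point beyond that range makes $r$ large, unless $\alpha_t$ is negligible.

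### 3.2 LA lower bound

**Theorem 1.** *For every $\delta\in[0,2]$ there is a $C^\infty$ convex–concave game in $\mathcal F_\delta(L,R)$, of dimension $O(N)$, on which every schedule of budget $N$ satisfies*
$$\|F(z_T)\|\ge\frac{c\,LR}{\sqrt{N\Lambda}},\qquad \mathcal G(z_T)\ge\frac{c\,LR^2}{\sqrt{N\Lambda}},\qquad\|z_T-z^\star\|\ge c\,R,$$
*with $c=10^{-5}$.*

*Proof sketch.* In the first case of Lemma 3, the output is very far from equilibrium. In the second, (1) shows that the slow mode keeps half of its amplitude.

**Larger step sizes.** If steps up to $\Gamma/L$ are allowed for some $\Gamma\ge1$, apply Theorem 1 with $L/\Gamma$ in place of $L$. The residual and gap bounds lose only a factor $\Gamma$. The value $\Gamma=4$ covers every modally stable triple with $\alpha>0$ and $k\ge5$, because $(1-ic)^k$ is real and greater than $1$ at $c=\tan(2\pi/k)<4$.

## 4 Matching Schedules: Random and Dyadic Horizons

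Both schedules in this section use $\alpha=\frac12$ and a constant step size. Complete proofs are in Appendix B.

### 4.1 Random-horizon pseudocode

Set
$$h=\lfloor N^{1/4}\rfloor,\qquad \ell=\lfloor\log(h/256)\rfloor,\qquad \gamma=\frac1{hL},\qquad M=\Big\lfloor\frac N{4h^2\ell}\Big\rfloor.$$
A *short cycle* draws $k$ uniformly from $\{1,\dots,h\}$. A *long cycle* draws it uniformly from $\{1,\dots,h^2\ell\}$. Write $\mathrm U(n)$ for a uniform draw from $\{0,\dots,n-1\}$. All draws are independent.

> **Algorithm 1: LA with random horizons**
>
> 1. Run $\mathrm U(M)$ *blocks*. In each block, toss a fair coin.
>    - On tails, run $h$ short cycles.
>    - On heads, run $\mathrm U(h)$ short cycles and then one long cycle.
> 2. Run $\mathrm U(h)$ short cycles, and call the resulting anchor $\hat z$.
> 3. Run $\mathrm U(h^2\ell^2)$ short cycles, and return the last anchor.

### 4.2 Random-horizon convergence

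For continuous monotone $F$ on $\mathbb R^d$ and $\tau>0$, the map $I+\tau F$ is a bijection (Minty, 1962). Let $\mathsf R_\tau$ be its inverse, and put
$$F_\tau(z)=F(\mathsf R_\tau z)=(z-\mathsf R_\tau z)/\tau.$$
In a bilinear game, $F_\tau$ retains the part of the residual at frequencies below $1/\tau$ and attenuates the rest. It serves as a substitute for slow modes in a nonlinear game.

**Lemma 4.** *Let $F$ be monotone and $1$-Lipschitz, and let $\tau=K\gamma$. Draw $k$ uniformly from $\{1,\dots,K\}$, and let $z^+$ result from the cycle $(k,\frac12,\gamma)$ at $z$. For any $w$, the point $w^+=\mathsf R_{k\gamma/2}w$ satisfies $\|F(w^+)\|\le\|F(w)\|$ and*
$$\mathbb E\|z^+-w^+\|^2\le\|z-w\|^2+2\tau^2\|F(w)\|^2+(e^{K\gamma^2}-1)\|F(z)\|^2-\frac{\tau^2}{32}\|F_\tau(z)\|^2.$$

**Theorem 2.** *Algorithm 1 always uses at most $N$ gradients. For every monotone $L$-Lipschitz $F$ with a zero within distance $R$ of $z_0$,*
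$$\mathbb E\|F(z_T)\|^2\le\frac{C\,L^2R^2}{N\log N},$$
*where $C$ is an absolute constant.*

*Proof sketch.* In expectation, the short cycles compensate for the expansion caused by the long ones. The long cycles make $F_\tau(\hat z)$ small for $\tau=h\ell/L$. Step 3 converts this into a bound on $F$ itself.

### 4.3 Dyadic horizons for nearly affine games

Take $\gamma=1/(16L)$. A *damped cycle of horizon $k$* is one cycle of horizon $k$ followed by $k$ cycles of horizon $4$. Let $n$ be the largest power of two with $n\le\Lambda/5$, and let $m=\lfloor N/(5n)\rfloor$.

> **Algorithm 2: LA with dyadic horizons**
>
> 1. Run one cycle of horizon $4$, then damped cycles of horizons $1,2,4,\dots,n/2$.
> 2. Run $m-1$ damped cycles of horizon $n$, and return the last anchor.

**Theorem 3.** *Let $\delta\le N^{-4}$. Algorithm 2 uses at most $N$ gradients and, on every problem in $\mathcal F_\delta(L,R)$, satisfies*
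$$\|F(z_T)\|\le\frac{321\,LR}{\sqrt{N\Lambda}}.$$

*Proof sketch.* On an affine problem, the dyadic cycles compose to the uniform average of $n$ GD iterates, and the horizon-$4$ cycles cancel their growth. Nonlinear errors are amplified by at most $e^n$, which is harmless for this choice of $n$.

If $\delta>N^{-4}$, then $\Lambda\le6\log N$ and Theorem 2 applies. Together with Theorem 1, this gives the full answer.

**Corollary 1.** *Uniformly in $\delta\in[0,2]$, both*
$$\sup_{\mathcal F_\delta(L,R)}\ \inf_{\text{schedules}}\|F(z_T)\|\qquad\text{and}\qquad\inf_{\text{random schedules}}\ \sup_{\mathcal F_\delta(L,R)}\mathbb E\|F(z_T)\|$$
*are $\Theta(LR/\sqrt{N\Lambda})$, where all schedules have budget $N$.*

## 5 Discussion

Reselecting the hyperparameters of LA reduces the number of gradients needed for residual $\epsilon LR$ from at least order $\epsilon^{-2}$ to $\Theta(\epsilon^{-2}/\log(1/\epsilon))$, and no selection rule does better in the worst case. The modal model predicts $\Theta(\epsilon^{-1})$. That prediction holds uniformly only when the Jacobian is constant up to an error exponentially small in $1/\epsilon$.

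These are asymptotic worst-case statements. The constants in Theorem 2 are large, and the results are compatible with the gains that MoLA shows on particular games. The lower bound concerns the points that LA visits, so it does not restrict averages computed on the side. The hard game depends on $N$.

We leave open whether a fixed deterministic schedule attains the rate of Theorem 2. We also do not cover step sizes that are unbounded or that change within a cycle.

# Supplementary Material

## A Missing Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

By scaling, take $L=1$ and $R=\sqrt2$. Let $f(x,y)=x_1y_1+\nu x_2y_2$ with $\nu^2=1/(8N)$, and start at $x=(1,1)$, $y=0$. The coordinates $x_j-iy_j$ are modes of frequencies $1$ and $\nu$, each with initial value $1$.

We claim that
$$|\mu_k(\gamma;\alpha)|\le1\quad\Longrightarrow\quad|\mu_k(\gamma\nu;\alpha)|\ge1-4k\nu^2.$$
For $k=1$ this follows from (1). For $k\ge2$, the function $\psi(t)=(1+\gamma^2t)^{k/2}$ is positive and convex on $[0,1]$. The hypothesis gives $\alpha\psi(1)\le2$, so
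$$\alpha\psi'(\nu^2)\le\frac{\alpha\psi(1)}{1-\nu^2}\le4.$$
Inequality (1) reads $\Re\,\mu_k(\gamma\nu;\alpha)\ge1-(k-1)\nu^2\alpha\psi'(\nu^2)$, which proves the claim.

If every cycle satisfies the hypothesis of the claim, the slow mode ends with modulus at least $1-4N\nu^2=\frac12$. The residual is then at least $\nu/2=R/(8\sqrt N)$. Otherwise the schedule repeats a triple with $|\mu_k(\gamma;\alpha)|>1$, and the fast mode alone gives residual at least $1$. ∎

### A.2 Proof of Lemma 1

**The perturbation is small.** The map $(v,v')\mapsto\chi\big(\frac{\|v\|^2+\|v'\|^2}2\big)(v-v')$ vanishes outside the ball of radius $\sqrt8$. It and its first two derivatives are bounded in operator norm by absolute constants. We have $\|b\|\le\sqrt{N+1}\le\lambda^{-1}$. At each $s$, at most one coordinate of $b$ has a nonzero first or second derivative, so $\|b'\|=O(\lambda^{-1})$ and $\|b''\|=O(\lambda^{-2})$. The first term of $\Phi$ therefore has Hessian $O(\lambda^{-2})$.

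Write the second term as $P/W$, with $P=\rho\|v\|^2$, $\rho=r-r'$ and $W=\sqrt{1+\|v\|^2+\rho^2}$. For $j\le2$, the $j$-th derivatives of $P$ and $1/W$ are $O(W^{3-j})$ and $O(W^{-1-j})$, with absolute constants. The product rule bounds the Hessian of $P/W$ by $O(1)$.

Hence $\eta\|\nabla^2\Phi\|=O(\lambda^2)\le\lambda/2$, which gives the claimed strong convexity and concavity. Since $S$ is skew-symmetric,
$$F(x,y)=\big(\lambda x+Sy-\eta\nabla_x\Phi,\ \ \lambda y+Sx+\eta\nabla_y\Phi\big).$$
This operator is $\frac\lambda2$-strongly monotone and has Lipschitz constant at most $\frac1{10}+\frac{3\lambda}2\le1$. If $\Lambda<N$, its Jacobian varies by at most $\lambda=(\delta/2N)^2\le\delta$. If $\Lambda=N$, its Jacobian is constant.

**The diagonal is invariant.** Each term of $\Phi$ has a factor that vanishes when $x=y$. At such points,
$$\nabla_x\Phi=-\nabla_y\Phi=\Big(0,\ 0,\ \frac{\|v\|^2}{\sqrt{1+\|v\|^2}},\ \chi(\|v\|^2)b(s)\Big).$$
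The two components of $F$ thus agree on the diagonal. GD steps and averaging preserve it, and (2) follows.

**The equilibrium.** Put $\bar v=\eta/(\lambda+i/10)$. Consider the diagonal point with
$$u=s=0,\qquad v=(\bar v,\dots,\bar v),\qquad r=\frac{\eta\|v\|^2}{\lambda\sqrt{1+\|v\|^2}}.$$
It has $\|v\|\le1$ and $0\le r\le1$. Moreover $b(0)=(1,\dots,1)$, because $1/\lambda\ge N+1$. The point is therefore fixed by (2), so it is $z^\star$. Finally, $\|z_0-z^\star\|^2\le8<3^2$. ∎

### A.3 Proof of Lemma 2

We first record how the clock moves. A GD step multiplies $s$ by a factor in $[1-\lambda,1]$, and averaging selects an intermediate value. Thus $s\in[\frac12,1]$ throughout any schedule of budget $N$. A GD step adds $\gamma s$ to $\xi$, so
$$\text{each GD step advances }\xi\text{ by an amount in }[\gamma/2,\gamma],\qquad\text{and always }0\le\xi\le N.\tag{3}$$

Suppose inner iterate $n$ has $\xi\ge H+\Delta-1$. By (3), $N\gamma\ge\Delta-1\ge1/\gamma$, so $\gamma\ge N^{-1/2}$.

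Put $q=1-\gamma\lambda-i\gamma/10$ and $g=1+\gamma^2/500$. Since $\lambda\le N^{-2}$, we have
$$1+\gamma^2/250\le|q|\le e^{\gamma^2/200}.$$
The forcing term for $v$ in (2) has norm at most $\eta\sqrt{N+1}\le\gamma^2/500$. Consequently,
$$\text{once }\|v\|\ge1,\text{ each further inner step multiplies }\|v\|\text{ by at least }g.\tag{4}$$

Let $j=\lceil H\rceil\le N$, and let $a$ be the first inner index with $\xi\ge j+1$. At this index, $\xi\le H+3$. The coordinate $v_j$ is zero up to and including the first iterate with $\xi>j$. From there, index $a$ is reached in at most $3/\gamma$ steps, each with forcing at most $\gamma\eta$. Hence
$$|v_j^{(a)}|\le3\eta\,e^{3\gamma/200}\le4\eta.$$
As $9\eta\le|\bar v|\le10\eta$, it follows that $|v_j^{(a)}-\bar v|\ge\eta$.

Let $p=\lceil\log(1/\lambda)/\log g\rceil$. Then $g^p\ge1/\lambda$ and $p\le2001\Lambda/\gamma^2$. By (3),
$$(n-a)\gamma\ge\Delta-4\ge13p\gamma,$$
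so $n\ge a+13p$.

From index $a$ onward we have $b_j(s)=1$. While $\|v\|\le1$, each step therefore multiplies $v_j-\bar v$ by $q$. If $\|v\|\le1$ held at all indices $a,\dots,a+5p$, we would get
$$2\ge|v_j^{(a+5p)}-\bar v|\ge\eta\lambda^{-5}=1/\lambda,$$
which is false. So $\|v\|>1$ at some index at most $a+5p$, and (4) gives $\|v^{(n)}\|\ge g^{8p}\ge\lambda^{-8}$. ∎

### A.4 Proof of Lemma 3

If $\Lambda=N$, the sum is at most $N^2$ and the claim holds. Assume $\Lambda<N$.

Let $\xi_t$ be the clock at anchor $t$, and let $\xi_t+\sigma_t$ be the clock at the last inner iterate of cycle $t$. Since $\xi$ is affine in $s$, (3) gives
$$\xi_{t+1}=\xi_t+\alpha_t\sigma_t,\qquad k_t\gamma_t/2\le\sigma_t\le k_t\gamma_t.$$
Put $\Delta_t=30000\Lambda/\gamma_t$. Starting from $H_0=0$, define
$$D_t=H_t-\xi_t,\qquad W_t=\max\big\{D_t,\ \min\{\sigma_t,D_t+\Delta_t\}\big\},\qquad H_{t+1}=\max\{\xi_t+W_t,\ \xi_{t+1}\}.$$
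Then $\xi_t\le H_t\le H_{t+1}\le N$ and $D_{t+1}=\max\{W_t-\alpha_t\sigma_t,0\}$.

**Unexplored modes are zero.** We show by induction that $v_j=0$ at anchor $t$ for all $j\ge H_t$. This holds at $t=0$. Assume it for $t$, so that Lemma 2 applies to cycle $t$ with $H=H_t$. Take $j\ge H_{t+1}$.

The forcing on $v_j$ can be nonzero only at an inner iterate with
$$\xi>j\ge\min\{\xi_t+\sigma_t,\ H_t+\Delta_t\}.$$
No inner clock exceeds $\xi_t+\sigma_t$, so such an iterate has $\xi>H_t+\Delta_t$. By Lemma 2 it has $\|v\|\ge2$, and then $\chi(\|v\|^2)=0$. Thus $v_j$ stays zero during the cycle and after averaging.

**Cycles with $\sigma_t\le D_t+\Delta_t$.** Call these cycles *regular*. In any cycle with $W_t>D_t$, we have $W_t\le\sigma_t$ and $W_t-D_t\le\Delta_t$. Every cycle therefore satisfies
$$W_t^2-D_t^2\le2\sigma_t\Delta_t\le60000\,\Lambda k_t,\qquad D_{t+1}\le W_t.$$
In a regular cycle we also have $W_t\ge\sigma_t$, and hence
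$$W_t^2-D_{t+1}^2=\alpha_t\sigma_t(2W_t-\alpha_t\sigma_t)\ge\alpha_t\sigma_t^2.$$
Summing over all cycles and using $D_0=0$ gives
$$\sum_{t\text{ regular}}\alpha_t(k_t\gamma_t)^2\le4\sum_{t\text{ regular}}\alpha_t\sigma_t^2\le240000\,N\Lambda.$$

**The remaining cycles.** If all of them have $\alpha_t<1/N$, they contribute at most $\sum_tk_t^2/N\le N$, and the second alternative holds.

Otherwise some cycle has $\sigma_t>D_t+\Delta_t$ and $\alpha_t\ge1/N$. Its inner iterate $k_t-1$ has $\xi\ge H_t+\Delta_t-1$. By Lemma 2, $\|v\|\ge\lambda^{-8}$ there, and $\alpha_t\gamma_t\ge N^{-3/2}\ge\lambda$. Since $r$ is always nonnegative, (2) gives
$$r_{t+1}\ge\tfrac12\alpha_t\gamma_t\eta\lambda^{-8}\ge\tfrac12\lambda^{-3}.$$
A later cycle of horizon $k$ multiplies $r$ by at least $(1-\lambda)^k$. Therefore $r_T\ge(1-\lambda)^N\lambda^{-3}/2\ge\lambda^{-3}/4$. ∎

### A.5 Proof of Theorem 1

Suppose first that $r_T\ge\lambda^{-3}/4$. Then $\|z_T-z^\star\|\ge2/\lambda$. Strong monotonicity gives $\|F(z_T)\|\ge1$. Strong convexity and concavity give $\mathcal G(z_T)\ge\frac\lambda4\|z_T-z^\star\|^2\ge1$.

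Otherwise Lemma 3 gives $\omega^2\sum_t\alpha_t(k_t\gamma_t)^2\le\frac14$. Since $(1+\omega^2)^{N/2}\le2$, we have
$$|(1-\gamma\lambda-i\gamma\omega)^k-(1-i\gamma\omega)^k|\le2k\lambda\qquad(k\le N,\ \gamma\le1).$$
Together with (1), this shows that cycle $t$ multiplies $|u|$ by at least $1-\alpha_t(k_t\gamma_t\omega)^2-2k_t\lambda>0$. Hence
$$|u_T|\ge1-\tfrac14-2N\lambda\ge\tfrac12.$$
It follows that $\|z_T-z^\star\|\ge\frac12$ and $\|F(z_T)\|\ge|\lambda+i\omega|\,|u_T|\ge\omega/2$.

For the gap, note that $f$ is the sum of a game in $(u,u')$ and a game in the other coordinates. Use the test points $x^\star$ and $y^\star+(-iu_T/|u_T|,0,0,0)$. The other coordinates contribute a nonnegative amount, by the saddle property. Therefore
$$\mathcal G(z_T)\ge\omega|u_T|-\lambda/2\ge\omega/4.$$
With $L=1$ and $R=3$, all three bounds hold with $c=10^{-5}$. ∎

## B Missing Proofs of the Upper Bounds

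We scale to $L=R=1$ and repeatedly use the identity
$$\Big\|\frac{a+b}2\Big\|^2=\tfrac12\|a\|^2+\tfrac12\|b\|^2-\tfrac14\|a-b\|^2.\tag{5}$$

### B.1 Proof of Lemma 4

We have $w-w^+=\frac{k\gamma}2F(w^+)$. Monotonicity gives $\langle F(w)-F(w^+),F(w^+)\rangle\ge0$, so $\|F(w^+)\|\le\|F(w)\|$.

Let $z^{(0)}=z,\dots,z^{(K)}$ be the GD trajectory, and put $g_j=F(z^{(j)})$. Monotonicity gives $\langle g_{j+1}-g_j,g_j\rangle\le0$, and the Lipschitz bound gives $\|g_{j+1}-g_j\|\le\gamma\|g_j\|$. Thus $\|g_{j+1}\|^2\le(1+\gamma^2)\|g_j\|^2$, and
$$\Sigma:=\gamma^2\sum_{j<K}\|g_j\|^2\le(e^{K\gamma^2}-1)\|F(z)\|^2.$$

Put $V=\frac1K\sum_{j=1}^K\|z^{(j)}-z\|^2$. For any point $p$, monotonicity gives
$$\|z^{(j+1)}-p\|^2\le\|z^{(j)}-p\|^2-2\gamma\langle F(p),z^{(j)}-p\rangle+\gamma^2\|g_j\|^2.$$
Summing over $j<k$ and using $\gamma\sum_{j<k}\|z^{(j)}-z\|\le\tau\sqrt V$, we obtain
$$\|z^{(k)}-p\|^2\le\|z-p\|^2-2k\gamma\langle F(p),z-p\rangle+2\tau\|F(p)\|\sqrt V+\Sigma.\tag{6}$$

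First take $k=K$ and $p=\mathsf R_\tau z$. Write $a=\|z-p\|=\tau\|F_\tau(z)\|$. Then (6) gives
$$0\le-a^2+2a\sqrt V+\Sigma\le-\tfrac12a^2+2V+\Sigma,$$
that is,
$$V\ge\tfrac14\tau^2\|F_\tau(z)\|^2-\tfrac12\Sigma.\tag{7}$$

Next take the random $k$ and $p=w^+$. Expanding $z-w=(z-p)-\frac{k\gamma}2F(p)$ shows that
$$\|z-p\|^2-k\gamma\langle F(p),z-p\rangle\le\|z-w\|^2.$$
Combining this with (5) and (6) yields
$$\|z^+-w^+\|^2\le\|z-w\|^2+\tau\|F(w)\|\sqrt V+\tfrac12\Sigma-\tfrac14\|z^{(k)}-z\|^2.$$
The last term has expectation $-V/4$, and $\tau\|F(w)\|\sqrt V\le2\tau^2\|F(w)\|^2+V/8$. Bounding the remaining $-V/8$ by (7) gives
$$\mathbb E\|z^+-w^+\|^2\le\|z-w\|^2+2\tau^2\|F(w)\|^2+\tfrac9{16}\Sigma-\tfrac1{32}\tau^2\|F_\tau(z)\|^2.$$
The bound on $\Sigma$ completes the proof. ∎

### B.2 Proof of Theorem 2

A block uses at most $2h^2\ell$ gradients, so Steps 1 and 2 together use at most $2Mh^2\ell\le N/2$. Step 3 uses at most $h^3\ell^2\le N/2$.

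**Single cycles.** A short cycle has $K\gamma=1$ and $e^{K\gamma^2}-1\le\frac1{256}$. Also,
$$\|F(z)\|\le\|F_1(z)\|+\|z-\mathsf R_1z\|=2\|F_1(z)\|.$$
Lemma 4 therefore gives, for a short cycle,
$$\mathbb E\|z^+-w^+\|^2\le\|z-w\|^2+2\|F(w)\|^2-\tfrac1{256}\|F(z)\|^2.\tag{8}$$

From now on let $\tau=h\ell$. A long cycle has $K\gamma=\tau$ and $e^{K\gamma^2}=e^\ell\le h/256$. Taking $w=w^+=z^\star$ gives
$$\mathbb E\|z^+-z^\star\|^2\le\|z-z^\star\|^2+\tfrac h{256}\|F(z)\|^2-\tfrac{\tau^2}{32}\|F_\tau(z)\|^2.\tag{9}$$

**Steps 1 and 2.** Condition on the first anchor $\zeta_0$ of a block. Let $\zeta_1,\zeta_2,\dots$ be the anchors produced by successive short cycles. Let $I$ be uniform on $\{0,\dots,h-1\}$, and put $X=\sum_{i<h}\mathbb E\|F(\zeta_i)\|^2$.

On tails, (8) with $w=z^\star$ shows that the expected squared distance to $z^\star$ decreases by at least $X/256$. On heads, the short cycles do not increase it. By (9), the long cycle changes it by at most
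$$\frac X{256}-\frac{\tau^2}{32}\,\mathbb E\|F_\tau(\zeta_I)\|^2.$$
Averaging over the coin cancels the terms in $X$. Each block thus decreases the expected squared distance by at least $\frac{\tau^2}{64}\mathbb E\|F_\tau(\zeta_I)\|^2$.

Sum this over $M$ consecutive blocks. The point $\hat z$ has the distribution of $\zeta_I$ in a uniformly chosen one of these blocks. Since $M\ge N/(8h^2\ell)$,
$$\mathbb E\|F_\tau(\hat z)\|^2\le\frac{64}{M\tau^2}\le\frac{512}{N\ell}.\tag{10}$$

**Step 3.** Condition on $\hat z$, and put $\epsilon=\|F_\tau(\hat z)\|$. The point $w_0=\mathsf R_\tau\hat z$ satisfies $\|F(w_0)\|=\epsilon$ and $\|\hat z-w_0\|=\tau\epsilon$.

Run $\tau^2$ short cycles from $\zeta_0=\hat z$, and update $w_{i+1}=w_i^+$ as in Lemma 4. Then $\|F(w_i)\|\le\epsilon$ throughout. Summing (8) gives
$$\tfrac1{256}\sum_{i<\tau^2}\mathbb E\|F(\zeta_i)\|^2\le\tau^2\epsilon^2+2\tau^2\epsilon^2.$$
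The output is distributed as a uniformly chosen $\zeta_i$ with $i<\tau^2$, so its conditional expected squared residual is at most $768\epsilon^2$. Combine this with (10) and $\ell\ge\frac15\log N$. ∎

### B.3 Proof of Theorem 3

A damped cycle of horizon $k$ uses $5k$ gradients. The schedule thus consists of $m$ *groups*, each using at most $5n$ gradients: Step 1, and the $m-1$ damped cycles of Step 2. This proves the budget claim.

Translate so that $z^\star=0$, and put $A=JF(z_0)$. Then $\|A\|\le1$, $\langle Az,z\rangle\ge0$ and $\|F(z)-Az\|\le\delta\|z\|$.

**The linear problem.** Put $Q=I-\gamma A$ with $\gamma=\frac1{16}$, and let $U=(I+Q^4)/2$ be the cycle of horizon $4$. All matrices below are polynomials in $A$, so they commute. We have
$$\|Qz\|^2\le\|z\|^2+\gamma^2\|Az\|^2\le(1+\gamma^2)\|z\|^2.$$
It follows that
$$\|Q^4z\|^2\le\|z\|^2+\gamma^2\sum_{j<4}\|Q^jAz\|^2\le\|z\|^2+4.1\,\gamma^2\|Az\|^2.$$
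Moreover,
$$\|z-Q^4z\|=\gamma\|(4I-6\gamma A+4\gamma^2A^2-\gamma^3A^3)Az\|\ge3.6\,\gamma\|Az\|.$$
By (5), $\|Uz\|^2\le\|z\|^2-\gamma^2\|Az\|^2$. Hence $\|U\|\le1$. We also have $\|QU\|\le1$, because
$$\|QUz\|^2\le\|Uz\|^2+\gamma^2\|UAz\|^2\le\|z\|^2.$$

A damped cycle acts by $G_k=\frac12\big(U^k+(QU)^k\big)$, so $\|G_k\|\le1$. Step 1 acts by
$$P=U\,G_1G_2G_4\cdots G_{n/2}=U^n\,\frac1n\sum_{j<n}Q^j.$$
Thus $\|P\|\le1$ and $n\gamma AP=U^n-(QU)^n$. Applying (5) again,
$$\|G_nz\|^2\le\|z\|^2-\tfrac14n^2\gamma^2\|APz\|^2.$$

Sum this over $z=G_n^iz_0$ for $0\le i<m$. The norms $\|APG_n^iz_0\|$ are nonincreasing in $i$. The linear output $\tilde z=G_n^{m-1}Pz_0$ therefore satisfies $\|\tilde z\|\le1$ and
$$\|A\tilde z\|\le\frac{32}{n\sqrt m}\le\frac{320}{\sqrt{N\Lambda}},$$
where we used $m\ge N/(10n)$ and $n\ge\Lambda/10$.

**The nonlinear error.** Run one group from the same point $z$, once with $F$ and once with $A$. After $j$ gradient evaluations, both iterates have norm at most $(1+\gamma)^j\|z\|$. The next GD step multiplies their distance by at most $1+\gamma$ and adds at most $\gamma\delta(1+\gamma)^j\|z\|$. By induction, the distance is at most $j\gamma\delta(1+\gamma)^j\|z\|$. Averaging preserves these bounds, since they increase with $j$.

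As $j\le5n$, the two outputs of the group differ by at most $\delta e^n\|z\|$. This is zero if $\delta=0$. Otherwise $n\le\frac15\log(2N/\delta)$ gives
$$\delta e^n\le\delta^{4/5}(2N)^{1/5}\le2N^{-3}.$$

Each linear group has norm at most $1$. The true anchors between groups therefore have norm at most $(1+2N^{-3})^N\le2$, and the errors add up to $\|z_T-\tilde z\|\le4N^{-2}$. Finally,
$$\|F(z_T)\|\le\|A\tilde z\|+\delta+4N^{-2}\le\frac{321}{\sqrt{N\Lambda}}.\qquad∎$$
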